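\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*), align=left}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Next}{N_{\mathrm{ext}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Randomly Moving Metrics Outperform Every Fixed Metric\\ in Norm-Minimization-Based Outer Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm-minimization-based outer approximation for convex vector optimization is known to keep its worst-case rate when the inner product changes between iterations, but no gain from changing it has been proved. We show that the gain can be a factor proportional to the number $q$ of objectives in the convergence exponent. Our algorithm draws a new, uniformly conditioned metric in each iteration, from a distribution that depends only on the ordering cone. First, we prove that it is optimal on every semialgebraic problem. If the extreme normals of the upper image form a set of dimension $d\ge1$, its error after $k$ cuts has exact order $k^{-2/d}$. Its error after $2N$ cuts is eventually within a problem-independent factor of that of the best polyhedron with $N$ facets. Second, for each $q\ge5$ we construct a single problem on which the random metric has error $O(k^{-3})$, whereas every fixed inner-product norm has error $\Omega(k^{-3/m})$, with $m=\lfloor (q-1)/2\rfloor$. The lower bound also holds for slowly varying metrics, including Alshahrani's running-average metric. On linear versions with at most $N$ facets, the numbers of cuts are $O(N)$ and $\Omega(N^m)$, respectively.
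\end{abstract}

\section{Introduction}

A convex vector optimization problem (CVOP) asks for the minimal values of a map $\Gamma:X\to\R^q$ in the order induced by a cone $C$. Solving it means approximating the \emph{upper image}
\[
P:=\Gamma(X)+C
\]
by a polyhedron. Outer approximation algorithms do so by cutting. They keep a polyhedron $P_k\supseteq P$, choose one of its vertices, and remove that vertex by a supporting halfspace of $P$. In the norm-minimization algorithm of Ararat, Ulus and Umer \cite{AUU22,AUU24}, the halfspace comes from projecting the vertex onto $P$. With the Euclidean norm and the farthest vertex, the Hausdorff error after $k$ cuts is $O(k^{2/(1-q)})$ \cite{AUU24}.

Alshahrani \cite{Als26a} proposed to select and project in a norm $\|y\|_{M_k}=\sqrt{y^\top M_ky}$ that changes with $k$, so that the algorithm can follow the geometry of the problem. His matrix $M_k$ is a regularized running average of the outer products of the past cut-normals. He proved that every uniformly conditioned sequence $(M_k)$ retains the rate $O(k^{2/(1-q)})$. The metric enters his bound only through the constant, and his experiments showed no reduction in the number of cuts.

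This leaves open the question that motivates variable metrics in the first place. Can a moving metric be faster than a fixed one? Worst-case bounds cannot decide this, because on a ball no sequence of polyhedra beats the order $k^{2/(1-q)}$. The comparison has to be made problem by problem.

We give an affirmative answer, based on the following mechanism. A projection often lands on a ridge of $P$, where several boundary pieces meet. The resulting cut is then a combination of other valid inequalities. A fixed metric can be forced to add such a cut at each of a very large number of nearly tied vertices before it adds one useful inequality. A running average moves too slowly to break these ties. A freshly drawn metric breaks them with constant probability, even though it uses no information about the problem.

Outer approximation in the objective space goes back to Benson \cite{Ben98}; see \cite{LRU14} for the convex case and \cite{HL08} for the duality between facets of the upper image and vertices of a dual image. The rate analysis derives from the theory of adaptive polyhedral approximation of Kamenev and his coauthors \cite{Kam99,LBK04}. It has been extended to $\ell_p$-norms \cite{Als26b} and to batches of cuts \cite{Als26c}, always with the exponent $2/(1-q)$.

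The tension between deep cuts and facet-defining cuts is familiar in integer programming \cite{Cad10,HT21}. Conforti and Wolsey \cite{CW19} obtain a facet almost surely by shooting a generic ray. Our argument starts from the same observation. An inner-product norm does not behave like a ray, however, since an open set of metrics can project a given point onto a ridge. We control the measure of this set by a monotonicity argument of Minty's type \cite{Min62}.

For best approximation, the exponent $2/(1-q)$ is valid for all convex bodies \cite{Dud74} and is exact for smooth ones \cite{Gru93}. Refinements treat partially smooth bodies \cite{BK05} and thin bodies \cite{AM23}. Schneider and Wieacker \cite{SW81} related lower bounds to the dimension of the set of farthest points. Our lower bound for best approximation follows their idea, in the form of the hiding sets of \cite{KW15}. Comparisons with the optimum for the given instance have been obtained, up to logarithmic factors, for covering algorithms \cite{Cla93} and for the bi-objective chord algorithm \cite{DDY16}.

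The paper makes three contributions.
\begin{enumerate}
\item (Section~\ref{sec:random}, Theorem~\ref{thm:extreme}) Let $M_k^{-1}=\varepsilon_0I+c_kc_k^\top$, with $c_k$ drawn independently from a ball inside $C$. Whatever the past, the next cut is \emph{extreme}, that is, not a combination of other valid inequalities, with probability at least $2/3$. For $C=\R^q_+$ the condition number of $M_k$ is $O(q^2)$.

\item (Section~\ref{sec:convergence}, Theorem~\ref{thm:optimal}) For every semialgebraic CVOP we determine the exact order of best outer approximation, and we prove that the random metric attains it. The order is $k^{-2/d}$, where $d$ is the dimension of the set of extreme normals. Moreover, the error after $2N$ cuts is eventually at most a constant times the best error with $N$ halfspaces. For $C=\R^q_+$ this constant is $O(q^{7/2})$, whatever the problem.

\item (Section~\ref{sec:lower}, Theorem~\ref{thm:separation}) We separate the random metric from all fixed metrics at once, and from slowly varying ones. On our examples these metrics raise the number of cuts to the power $\lfloor(q-1)/2\rfloor$. In particular, any single draw of the random metric is slow if it is kept for the whole run. We also show that the Euclidean norm misses the optimal order on a product of two discs (Proposition~\ref{prop:discs}).
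\end{enumerate}

As in \cite{Als26a}, scalarizations are solved exactly and cost is measured in cuts. We run the iteration on $P$ itself, as in \cite[Algorithm~1]{AUU22}, and do not use the auxiliary compact slice of \cite{AUU24,Als26a}. The worst-case rate is unaffected by this choice (Proposition~\ref{prop:worst}).

Section~\ref{sec:preliminaries} describes the algorithm and defines extreme normals. Section~\ref{sec:random} introduces the random metric, and Section~\ref{sec:convergence} proves its optimality. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and Problem Setting}\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $B(x,r)$ for a closed Euclidean ball, and $\delta_H$ for the Euclidean Hausdorff distance. For $M\succ0$, the norm dual to $\|\cdot\|_M$ is $\|\cdot\|_{M^{-1}}$, and $\kappa(M):=\lambda_{\max}(M)/\lambda_{\min}(M)$. The dual cone of $C$ is $C^+:=\{w: w^\top y\ge0\ \forall y\in C\}$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

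\begin{assumption}[Standing hypotheses]\label{ass:standing}
We have $q\ge2$, and:
\begin{enumerate}
\item[(a)] $C\subset\R^q$ is a solid, pointed polyhedral cone;
\item[(b)] $X\subset\R^n$ is compact and convex, with nonempty interior;
\item[(c)] $\Gamma:X\to\R^q$ is continuous, and $w^\top\Gamma$ is convex for every $w\in C^+$.
\end{enumerate}
\end{assumption}

The upper image is then closed and convex, and $P=K+C$ with the compact set $K:=\conv\Gamma(X)$. Fix a vector $\bar c$ with $B(\bar c,2)\subset C$; for $C=\R^q_+$ take $\bar c=(2,\dots,2)^\top$. Put
\[
\Delta:=\{w\in C^+:\bar c^\top w=1\},\qquad h(w):=\min_{y\in P}w^\top y\quad(w\in C^+).
\]
Since $\bar c^\top w\ge2\|w\|$ on $C^+$, we have $1/\|\bar c\|\le\|w\|\le1/2$ on $\Delta$. The function $h$ is continuous, concave and positively homogeneous. The set $P$ is the intersection of the halfspaces $H(w):=\{y:w^\top y\ge h(w)\}$, $w\in\Delta$.

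\subsection{The Algorithm and Its Dual Form}

Let $P_0$ be the intersection of the halfspaces $H(w)$ over the vertices $w$ of $\Delta$. Iteration $k\ge0$ uses a matrix $M_k\succ0$ and consists of three steps.
\begin{enumerate}
\item Choose a vertex $v_k$ of $P_k$ whose $\|\cdot\|_{M_k}$-distance $s_k$ from $P$ is largest. If $s_k=0$, stop.
\item Let $y_k$ be the $\|\cdot\|_{M_k}$-nearest point of $P$ to $v_k$, and put $z_k:=y_k-v_k$.
\item Let $w_k\in\Delta$ be the positive multiple of $M_kz_k$, and put $P_{k+1}:=P_k\cap H(w_k)$.
\end{enumerate}
The optimality condition for $y_k$ shows that $M_kz_k\in C^+$ and $w_k^\top y_k=h(w_k)$. Every $P_k$ has recession cone $C$, so distances from $P$ are maximized over $P_k$ at vertices. In particular, the algorithm stops exactly when $P_k=P$. The error
\[
E_k:=\delta_H(P_k,P)
\]
is nonincreasing, and we set it to zero after termination.

A \emph{run} is any sequence generated in this way. The matrices may depend on the past, and ties may be broken by any measurable rule. Multiplying $M_k$ by a positive scalar does not change the run. A run is \emph{$\kappa$-conditioned} if $\kappa(M_k)\le\kappa$ for all $k$.

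Our arguments use the \emph{gap function}
\[
\psi_k(w):=h(w)-\min_{y\in P_k}w^\top y\ \ge0,\qquad w\in C^+.
\]

\begin{lemma}[Dual form of an iteration]\label{lem:dual}
If $s_k>0$, then $w_k$ maximizes $\psi_k(w)/\|w\|_{M_k^{-1}}$ over $\Delta$, and the maximum is $s_k$. Moreover,
\[
z_k=s_k\frac{M_k^{-1}w_k}{\|w_k\|_{M_k^{-1}}},\qquad \psi_k(w_k)=w_k^\top z_k=s_k\|w_k\|_{M_k^{-1}},
\]
and no normal occurs twice in a run.
\end{lemma}

\begin{proof}
The formula for $z_k$ follows from step (iii) and $\|z_k\|_{M_k}=s_k$. Given $w\in\Delta$, let $v$ be a vertex of $P_k$ minimizing $w^\top v$, and let $y$ be its nearest point in $P$. Then $\psi_k(w)\le w^\top(y-v)\le s_k\|w\|_{M_k^{-1}}$. On the other hand, $\psi_k(w_k)\ge w_k^\top(y_k-v_k)=s_k\|w_k\|_{M_k^{-1}}$. Finally, $\psi_k(w_i)=0$ for $i<k$, so $w_k\ne w_i$.
\end{proof}

\subsection{Extreme Normals}

\begin{definition}[Extreme normals]\label{def:extreme}
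A vector $w\in\Delta$ is an \emph{extreme normal} if $(w,h(w))$ is not a convex combination of points $(w',h(w'))$ with $w'\in\Delta\setminus\{w\}$. We denote the set of extreme normals by $\cE$, and we call a cut extreme if its normal is. A vector $w\in\Delta$ is \emph{strongly exposed} if there are $y\in P$ and $\gamma>0$ with
\begin{equation}\label{eq:strong}
w^\top y=h(w),\qquad w'^\top y-h(w')\ge\gamma\|w'-w\|^2\quad\text{for all }w'\in\Delta.
\end{equation}
\end{definition}

\begin{lemma}[Basic properties]\label{lem:extreme}
\leavevmode
\begin{enumerate}
\item For every $w\in\Delta$, the point $(w,h(w))$ is a convex combination of points $(w',h(w'))$ with $w'\in\cE$.
\item If $G\subseteq\Delta$ is compact and $P=\bigcap_{w\in G}H(w)$, then $\cE\subseteq G$.
\item The strongly exposed normals form a dense subset of $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R>\max_\Delta|h|$ and consider the compact convex set $Q:=\{(w,t):w\in\Delta,\ -R\le t\le h(w)\}$. If a point of the graph of $h$ is a convex combination of points of $Q$, then by concavity all of these lie on the graph. Hence $\cE$ corresponds to the extreme points of $Q$ on the graph, and (i) is Minkowski's theorem.

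(ii) Let $w\in\cE$, choose $y\in P$ with $w^\top y=h(w)$, and put $G_y:=\{u\in G:u^\top y=h(u)\}$. Suppose that $w\notin\conv G_y$. Separation within $\Delta$ gives $x\in\R^q$ with $w^\top x<0<u^\top x$ for all $u\in G_y$. By compactness of $G$ we have $y+tx\in P$ for small $t>0$, which contradicts $w^\top y=h(w)$. So $w\in\conv G_y$. As $h(u)=u^\top y$ on $G_y\cup\{w\}$, extremality forces $w\in G_y$.

(iii) A strongly exposed normal is clearly extreme. For $x\in\R^q$ and $\gamma>0$, let $w$ maximize $h(w)-x^\top w+\gamma\|w\|^2$ over $\Delta$, with maximum $\mu$. Then \eqref{eq:strong} holds with $y=x-2\gamma w+(\mu+\gamma\|w\|^2)\bar c$. If $h(w)-x^\top w$ has a unique maximizer $w^0$, then $w\to w^0$ as $\gamma\to0$. Every exposed point of $Q$ on the graph is of the form $(w^0,h(w^0))$ for such a $w^0$. The claim now follows from Straszewicz's theorem that extreme points are limits of exposed points \cite[Theorem~18.6]{Roc70}.
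\end{proof}

By (i) and (ii), $\cE$ is finite if and only if $P$ is a polyhedron. In that case $|\cE|$ is at most the number of facets.

\section{Random-Metric Framework}\label{sec:random}

The \emph{random-metric algorithm} is the algorithm above with
\begin{equation}\label{eq:metric}
M_k:=\bigl(\varepsilon_0I+c_kc_k^\top\bigr)^{-1},\qquad\varepsilon_0:=\frac1{18q},
\end{equation}
where $c_0,c_1,\dots$ are independent and uniformly distributed in $B(\bar c,1)$. Its runs are $\bar\kappa$-conditioned, with
\[
\bar\kappa:=1+18q\,(\|\bar c\|+1)^2 .
\]
The following theorem is the only property of the distribution that we use later.

\begin{theorem}[Most cuts are extreme]\label{thm:extreme}
Under Assumption~\ref{ass:standing}, the random-metric algorithm satisfies
\[
\mathbb{P}\bigl(w_k\in\cE\mid c_0,\dots,c_{k-1}\bigr)\ \ge\ 1-6q\varepsilon_0=\tfrac23
\]
whenever $P_k\ne P$.
\end{theorem}

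\begin{proof}
Fix the past and write $\psi:=\psi_k$. We first replace the norm in Lemma~\ref{lem:dual} by a linear function $\xi^\top w$. We then associate with almost every $\xi$ a metric that selects the same cut.

\emph{Step 1 (linear normalizations).} For $\xi\in\operatorname{int}C$ put
\[
f(\xi):=\max_{w\in\Delta}\frac{\psi(w)}{\xi^\top w}>0 .
\]
The function $\log f$ is a supremum of convex functions. It is therefore convex, and differentiable almost everywhere. If $w$ attains $f(\xi)$, then $-w/\xi^\top w$ is a subgradient of $\log f$ at $\xi$. Let $\Xi$ be the set of points of differentiability in $B(\bar c,1-2\varepsilon_0)$. For $\xi\in\Xi$ the maximizer $w(\xi)$ is unique, and $g(\xi):=w(\xi)/\xi^\top w(\xi)$ satisfies
\begin{equation}\label{eq:monotone}
\xi^\top g(\xi)=1,\qquad\|g(\xi)\|\le1,\qquad(\xi-\xi')^\top\bigl(g(\xi)-g(\xi')\bigr)\le0\quad(\xi'\in\Xi).
\end{equation}
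The norm bound holds because $B(\xi,1)\subset C$.

We claim that $w(\xi)\in\cE$. Suppose that $w(\xi)=\sum\lambda_iw^i$ and $h(w(\xi))=\sum\lambda_ih(w^i)$, where the $\lambda_i$ are positive and sum to one. Since $w\mapsto\min_{P_k}w^\top y$ is concave,
\[
f(\xi)\,\xi^\top w(\xi)=\psi(w(\xi))\le\sum\lambda_i\psi(w^i)\le\sum\lambda_if(\xi)\,\xi^\top w^i=f(\xi)\,\xi^\top w(\xi).
\]
So every $w^i$ is a maximizer, and hence equals $w(\xi)$.

\emph{Step 2 (a metric with the same cut).} For $0\le r\le1$ let
\[
\tau(r):=\frac{2\varepsilon_0}{1+\sqrt{1-4\varepsilon_0r^2}},
\]
which solves $\tau(1-\tau r^2)=\varepsilon_0$. For $\xi\in\Xi$ write $g=g(\xi)$ and $\tau=\tau(\|g\|)$, and define
\[
c(\xi):=\xi-\tau g,\qquad W:=\varepsilon_0I+c(\xi)c(\xi)^\top .
\]
Since $\tau\le2\varepsilon_0$, we have $c(\xi)\in B(\bar c,1)$. Also $c(\xi)^\top g=\varepsilon_0/\tau$, so that $Wg=(\varepsilon_0/\tau)\xi$ and $\|g\|_W^2=\varepsilon_0/\tau$. By the Cauchy--Schwarz inequality, every $w\in\Delta$ satisfies
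\[
\psi(w)\le f(\xi)\,\xi^\top w=f(\xi)\frac{g^\top Ww}{\|g\|_W^2}\le\frac{f(\xi)}{\|g\|_W}\,\|w\|_W,
\]
with equality throughout if and only if $w=w(\xi)$. By Lemma~\ref{lem:dual}, the draw $c_k=c(\xi)$ gives $w_k=w(\xi)\in\cE$, however ties between vertices are broken.

\emph{Step 3 (volume).} Put $e(g):=(\tau(\|g\|)-\varepsilon_0)g$. At $\|g\|=r$, the Jacobian of $e$ is symmetric, with eigenvalues
\[
\tau^2r^2\qquad\text{and}\qquad\tau^2r^2\Bigl(1+\frac2{\sqrt{1-4\varepsilon_0r^2}}\Bigr).
\]
As $\varepsilon_0\le1/36$, both are at most $4\varepsilon_0^2$. So $e$ is $4\varepsilon_0^2$-Lipschitz on the unit ball. For $\xi,\xi'\in\Xi$ write $g'=g(\xi')$ and $x:=\xi-\xi'-\varepsilon_0(g-g')$. By \eqref{eq:monotone}, $\|x\|\ge\|\xi-\xi'\|$ and $\|x\|\ge\varepsilon_0\|g-g'\|$. Therefore
\[
\|c(\xi)-c(\xi')\|\ge\|x\|-4\varepsilon_0^2\|g-g'\|\ge(1-4\varepsilon_0)\|x\|\ge(1-4\varepsilon_0)\|\xi-\xi'\|.
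\]
Thus $\xi\mapsto c(\xi)$ has a $(1-4\varepsilon_0)^{-1}$-Lipschitz inverse, and the outer measure of $c(\Xi)$ is at least $(1-4\varepsilon_0)^q\operatorname{vol}\Xi$. Relative to the volume of $B(\bar c,1)$, this is $(1-4\varepsilon_0)^q(1-2\varepsilon_0)^q\ge1-6q\varepsilon_0$.
\end{proof}

For a given run and $\varepsilon>0$, let
\[
\Next(\varepsilon):=\#\{k:w_k\in\cE,\ E_k\ge\varepsilon\}.
\]

\begin{corollary}[Reduction to extreme cuts]\label{cor:reduction}
\leavevmode
\begin{enumerate}
\item Almost surely, the random-metric algorithm either terminates or satisfies $\Next(E_k)\ge\frac35k$ for all large $k$.
\item If $P$ is a polyhedron with at most $N$ facets, it terminates with $P_k=P$ after an expected number of at most $3N/2$ cuts.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply the strong law for bounded martingale differences to the indicators of the events $\{E_k=0\text{ or }w_k\in\cE\}$. It shows that, almost surely, the extreme cuts of an infinite run have lower density at least $2/3$. Each cut $i<k$ has $E_i\ge E_k$. (ii) There are at most $N$ extreme cuts. Their expected number is at least $\frac23\sum_k\mathbb{P}(E_k>0)$, and this sum is the expected number of all cuts.
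\end{proof}

\begin{remark}[Role of redrawing]
Theorem~\ref{thm:extreme} needs $c_k$ to be independent of $P_k$. If one draw is kept throughout, the polyhedron $P_k$ depends on it, and that draw can remain in the exceptional set for almost all $k$. Section~\ref{sec:lower} shows that this does happen.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}

By Corollary~\ref{cor:reduction}, it remains to count extreme cuts. This part of the analysis is deterministic. We consider an arbitrary $\kappa$-conditioned run and put
\[
\chi:=\frac1{2\kappa\|\bar c\|}.
\]

\subsection{Separation of Cuts}

For $w\in\Delta$ let $F(w):=\{y\in K:w^\top y=h(w)\}$. Call $p\in F(w)$ \emph{central} if $p+(p-y)/q\in F(w)$ for all $y\in F(w)$. By a classical theorem of Minkowski and Radon, the centroid of $F(w)$ is central. Choose a central point $p(w)$ for every $w$, and define
\[
D(w',w):=w'^\top p(w)-h(w')\ge0 .
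\]
Then
\begin{equation}\label{eq:bregman}
D(w',w)+D(w,w')=(w'-w)^\top\bigl(p(w)-p(w')\bigr).
\end{equation}
The \emph{type} of $w$ is the smallest face of $C^+$ containing $w$. There are finitely many types.

Part (i) of the next lemma is the inequality behind the packing arguments of \cite{LBK04,AUU24,Als26a}. Part (ii) removes its dependence on the contact point $y_k$, which may range over a large face.

\begin{lemma}[Separation]\label{lem:separation}
Let $i<k$, $E_k>0$ and $\|w_i-w_k\|\le\chi$. Then:
\begin{enumerate}
\item $w_i^\top y_k-h(w_i)\ge\chi E_k$;
\item if $w_i$ and $w_k$ have the same type, then $D(w_i,w_k)\ge\chi E_k/(q+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Norm equivalence gives $\lambda_{\min}(M_k)^{1/2}E_k\le s_k\le\lambda_{\max}(M_k)^{1/2}E_k$. With Lemma~\ref{lem:dual}, this yields $\|z_k\|\le\sqrt\kappa E_k$ and $w_k^\top z_k\ge E_k/(\sqrt\kappa\|\bar c\|)=2\chi\sqrt\kappa E_k$. Since $v_k\in H(w_i)$,
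\[
w_i^\top y_k-h(w_i)\ge w_i^\top z_k\ge w_k^\top z_k-\chi\|z_k\|\ge\chi E_k .
\]
(ii) Write $y_k=y+c$ with $y\in K$ and $c\in C$. Then $y\in F(w_k)$ and $w_k^\top c=0$. As the types agree, also $w_i^\top c=0$. The affine function $\ell(x):=w_i^\top x-h(w_i)$ is nonnegative on $K$. Evaluating it at $p+(p-y)/q$, where $p=p(w_k)$, gives $(q+1)\ell(p)\ge\ell(y)=\ell(y_k)$. Now apply (i).
\end{proof}

We record that the known worst-case rate holds in our setting. It applies in particular to the random metric.

\begin{proposition}[Worst-case rate]\label{prop:worst}
Every $\kappa$-conditioned run satisfies $E_k=O(k^{2/(1-q)})$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\bar c^\perp$. The points $b_i:=w_i-\Pi p(w_i)$ lie in a bounded part of a hyperplane. By \eqref{eq:bregman}, $\|b_i-b_j\|^2\ge\|w_i-w_j\|^2+2D(w_i,w_j)$. For normals of one type and $i<j\le k$, the right-hand side is at least $\min\{\chi^2,\chi E_k/(q+1)\}$ by Lemma~\ref{lem:separation}. Comparing volumes gives $k=O(E_k^{-(q-1)/2})$.
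\end{proof}

\subsection{Convergence Rate on Semialgebraic Problems}

We call the problem \emph{semialgebraic} if the graph of $\Gamma$ is described by finitely many polynomial equations and inequalities. We use the following standard facts about semialgebraic sets and maps; see \cite{BCR98,DM96} for (S1) and (S2), and \cite[Chapter~5]{YC04} for (S3).
\begin{enumerate}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The graph of a map has the dimension of its domain, and $\dim(\cl Z\setminus Z)<\dim Z$ for $Z\neq\emptyset$.
\item[(S2)] Given a map on a set $Z$ of dimension $d$, one can remove a closed set of smaller dimension so that the rest of $Z$ is a $d$-dimensional $C^2$ submanifold on which the map is $C^2$.
\item[(S3)] If $Z$ is bounded and $\dim Z\le d$, there is a constant $A$ such that, for all $x$ and $0<r\le R$, the set $Z\cap B(x,R)$ is covered by at most $A(R/r)^d$ balls of radius $r$.
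\end{enumerate}
By (S1) and Carath\'eodory's theorem, $K$, $h$ and $\cE$ are semialgebraic, and we may take $p$ to be semialgebraic. Put
\[
d:=\dim\cE\in\{0,1,\dots,q-1\}.
\]
The case $d=0$ is covered by Corollary~\ref{cor:reduction}(ii). Let $E_N^*$ be the infimum of $\delta_H(P',P)$ over all intersections $P'\supseteq P$ of at most $N$ halfspaces. Let $N^*(t)$ be the least number of halfspaces needed for $\delta_H(P',P)\le t$.

\begin{proposition}[Counting extreme cuts]\label{prop:count}
Let the problem be semialgebraic with $d\ge1$, and consider a $\kappa$-conditioned run. Then, as $\varepsilon\to0$,
\[
N^*(\varepsilon)=\Omega(\varepsilon^{-d/2}),\qquad
\Next(\varepsilon)=O(\varepsilon^{-d/2}),\qquad
\Next(\varepsilon)\le(1+o(1))\,N^*\Bigl(\frac{\chi\varepsilon}{8(q+1)}\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (packing).} The set $Z:=\{(w,p(w)):w\in\cE\}$ is bounded and has dimension $d$. Take two cuts of the same type that are counted by $\Next(\varepsilon)$. By Lemma~\ref{lem:separation}(ii) and \eqref{eq:bregman}, their points in $Z$ are at distance at least $\min\{\chi,\sqrt{\chi\varepsilon/(q+1)}\}$. Now (S3) gives $\Next(\varepsilon)=O(\varepsilon^{-d/2})$.

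\emph{Step 2 (the regular part).} By Lemma~\ref{lem:extreme}(iii) and (S1), the extreme normals that are not strongly exposed form a set of dimension less than $d$. For the others, choose $y(w)$ and $\gamma(w)$ in \eqref{eq:strong} semialgebraically. By (S2), there is a relatively open semialgebraic set $U\subseteq\cE$ with $\dim(\cE\setminus U)<d$ and the following properties. It is a $d$-dimensional $C^2$ submanifold consisting of strongly exposed normals; the maps $p$ and $\gamma$ are $C^2$ on it; and the type is locally constant on it.

\emph{Step 3 (test points).} Fix a nonempty compact set $U_0\subset U$, and let $\gamma_0:=\min_{U_0}\gamma>0$. For $t>0$ and $w\in U_0$ define
\[
x(w):=\tfrac12\bigl(p(w)+y(w)\bigr)-t\bar c .
\]
Since $w^\top x(w)=h(w)-t$ and $\|w\|\le1/2$, this point is at distance at least $2t$ from $P$. An outer polyhedron with error at most $t$ must exclude all these points. Every halfspace containing $P$ contains some $H(w')$, so they can all be excluded by $N^*(t)$ halfspaces of this form.

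Suppose that one $H(w')$ excludes both $x(w)$ and $x(\tilde w)$. Then $w'^\top(x(w)+x(\tilde w))<2h(w')$. By Lemma~\ref{lem:extreme}(i), the same inequality holds for some $w'\in\cE$. For this $w'$, \eqref{eq:strong} gives
\begin{equation}\label{eq:shared}
D(w',w)+D(w',\tilde w)+\gamma_0\bigl(\|w'-w\|^2+\|w'-\tilde w\|^2\bigr)<4t .
\end{equation}
In particular $\|w-\tilde w\|^2<8t/\gamma_0$. So every $\sqrt{8t/\gamma_0}$-separated subset of $U_0$ has at most $N^*(t)$ points. Choosing $U_0$ with nonempty interior in $U$ proves $N^*(t)=\Omega(t^{-d/2})$.

\emph{Step 4 (cuts in $U_0$).} Let $t$ be small, depending on $U_0$. Since $U$ is open in $\cE$, inequality \eqref{eq:shared} places $w$, $\tilde w$ and $w'$ in one small chart of $U$, on which the type is constant. In the coordinates of this chart, $D$ is a nonnegative $C^2$ function that vanishes on the diagonal. Hence
\[
D(a',a)=(a'-a)^\top G(a)(a'-a)+o(\|a'-a\|^2)
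\]
locally uniformly, where $G$ is continuous and positive semidefinite. The triangle inequality for the seminorm defined by $G$ yields
\[
D(w,\tilde w)\le2D(w',w)+2D(w',\tilde w)+o\bigl(\|w'-w\|^2+\|w'-\tilde w\|^2\bigr).
\]
For small $t$, the right-hand side is at most twice the left-hand side of \eqref{eq:shared}. Thus $D(w,\tilde w)<8t$.

Now take $t=\chi\varepsilon/(8(q+1))$. Let $i<k$ be counted by $\Next(\varepsilon)$, with $w_i,w_k\in U_0$. If one halfspace excluded $x(w_i)$ and $x(w_k)$, then for small $\varepsilon$ the two normals would have the same type, lie within $\chi$ of each other, and satisfy $D(w_i,w_k)<\chi\varepsilon/(q+1)$. This contradicts Lemma~\ref{lem:separation}(ii). So at most $N^*(t)$ of the counted normals lie in $U_0$.

\emph{Step 5 (the remaining cuts).} Let $Z_U$ be the part of $Z$ over $U$. The set $Y:=\cl(\cl Z\setminus Z_U)$ has dimension less than $d$. For small $\rho>0$, the points of $\cl Z$ at distance at least $\rho$ from $Y$ form a nonempty compact subset of $Z_U$. Let $U_0$ be its projection. By (S3) applied to $Y$, the rest of $Z$ is covered by $O(\rho^{1-d})$ balls of radius $2\rho$. Apply (S3) to $Z$ in each of these balls, and use the separation from Step~1. For small $\varepsilon$, it follows that at most $A'\rho\,\varepsilon^{-d/2}$ of the counted normals lie outside $U_0$, where $A'$ does not depend on $\rho$. Hence
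\[
\Next(\varepsilon)\le N^*(t)+A'\rho\,\varepsilon^{-d/2}
\]
for all small $\varepsilon$. Since $N^*(t)=\Omega(\varepsilon^{-d/2})$ and $\rho$ is arbitrary, the last claim follows.
\end{proof}

\begin{theorem}[Optimality on every semialgebraic problem]\label{thm:optimal}
Let Assumption~\ref{ass:standing} hold, and let the problem be semialgebraic with $d=\dim\cE\ge1$. Then $E_N^*\asymp N^{-2/d}$ as $N\to\infty$. Almost surely, the random-metric algorithm satisfies $E_k\asymp k^{-2/d}$ and
\[
E_{2N}\ \le\ 32(q+1)\,\bar\kappa\,\|\bar c\|\;E_N^*\qquad\text{for all sufficiently large }N.
\]
\end{theorem}

\begin{proof}
Since $P$ is not a polyhedron, the run is infinite, and $E_k\to0$ by Proposition~\ref{prop:worst}. Corollary~\ref{cor:reduction} and Proposition~\ref{prop:count} give $\frac35k\le\Next(E_k)=O(E_k^{-d/2})$, so $E_k=O(k^{-2/d})$. The bound on $N^*$ gives $E_N^*=\Omega(N^{-2/d})$. If $P_0$ is defined by $N_0$ halfspaces, then $E^*_{k+N_0}\le E_k$. This proves both order statements.

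Put $\varepsilon_N:=32(q+1)\bar\kappa\|\bar c\|E_N^*$. With $\kappa=\bar\kappa$ we have $\chi\varepsilon_N/(8(q+1))=2E_N^*$, and $N^*(2E_N^*)\le N$. Hence $\Next(\varepsilon_N)\le(1+o(1))N$. On the other hand, $\Next(E_{2N})\ge\frac65N$ for large $N$. As $\Next$ is nonincreasing, $E_{2N}<\varepsilon_N$.
\end{proof}

\begin{remark}[Scope]
For a ball, $d=q-1$, and we recover the classical exponent. If $P$ is a product of upper images, then by Lemma~\ref{lem:extreme}(ii) each extreme normal involves only one factor. So $d\le1$ for any number of decoupled semialgebraic bi-objective problems. The proof uses only (S1)--(S3), which hold in every o-minimal expansion of the real field. It therefore also covers data built from exponentials and logarithms.
\end{remark}

\section{Lower Bounds for Fixed and Slowly Varying Metrics}\label{sec:lower}

We now show that neither a fixed metric nor a running average can replace the random one.

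\begin{definition}[Slowly varying metrics]
For $\Lambda\ge1$, a sequence $(M_k)$ is \emph{$\Lambda$-slow} if
\[
\Lambda^{-1}I\preceq M_k\preceq\Lambda I,\qquad\|M_{k+1}-M_k\|\le\frac{\Lambda}{k+1}\qquad(k\ge0).
\]
\end{definition}

The metric of \cite{Als26a} is $M_0=\varepsilon I$ and $M_k=\varepsilon I+\frac1k\sum_{i<k}w_iw_i^\top/\|w_i\|^2$, with a fixed $\varepsilon>0$. It satisfies $\|M_{k+1}-M_k\|\le1/(k+1)$. It is therefore $\Lambda$-slow on every problem, with $\Lambda=\max\{1+\varepsilon,1/\varepsilon\}$.

Until Section~\ref{sec:discs} we assume $q\ge5$ and put $m:=\lfloor(q-1)/2\rfloor$.

\subsection{Test Problems}

The examples consist of many copies of one planar set, arranged along the edges of a cyclic polytope \cite{Gal63}. Any $m$ of the copies then form a product. Products of polygons are a classical source of hard instances for convex hull algorithms \cite{ABS97}. The cyclic arrangement will ensure that every metric has a product on which it is slow.

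\paragraph{The planar set.}
We describe it by a series of Takagi type. A dyadic interval $J\subseteq[0,1]$ has \emph{level} $\ell$ if $|J|=2^{-\ell}$. Let $b$ be the largest integer with $J\subseteq[0,2^{-b}]$. Fix a truncation parameter $\nu\in[0,1]$, and put
\[
\delta_J:=\begin{cases}8^{-\ell}3^{-b}&\text{if }8^{-\ell}3^{-b}\ge\nu,\\0&\text{otherwise,}\end{cases}
\qquad\qquad\varphi:=\sum_J\delta_JT_J .
\]
Here $T_J$ is the tent function that vanishes outside $J$, equals $1$ at the midpoint of $J$, and is affine on both halves. Let $V_J$ be the affine function that agrees with $\varphi$ at the endpoints of $J$.

\begin{lemma}[Properties of $\varphi$]\label{lem:phi}
The function $\varphi$ is concave and $3$-Lipschitz, with $\varphi(0)=\varphi(1)=0$. For every dyadic interval $J$:
\begin{enumerate}
\item $\varphi-V_J$ equals $\delta_J$ at the midpoint of $J$, is nonpositive outside the interior of $J$, and satisfies
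\[
\varphi(\sigma)-V_J(\sigma)\le\delta_J\bigl(1-2\dist(\sigma,J)/|J|\bigr)\qquad(0\le\sigma\le1).
\]
\item Let $Y\ge\varphi$ be affine and touch $\varphi$ at an interior point $\sigma$ of $J$. Then $Y-\varphi\le6\delta_J$ on $J$. If $\sigma$ is not the midpoint, then $Y-\varphi\le\delta_J/3$ at one endpoint of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $\delta_JT_J$ has slopes $\pm\mu_J$, where $\mu_J:=2\delta_J/|J|$. If $J'$ is a half of $J$, then $\delta_{J'}\le\delta_J/8$ and $\mu_{J'}\le\mu_J/4$. Summing over levels gives the Lipschitz constant $8/3$. In a partial sum over levels, the slope changes at the midpoint of $J$ by at most $-2\mu_J+2\mu_J/3\le0$. So the partial sums, and hence $\varphi$, are concave.

On $J$ we have $\varphi-V_J=\sum_{J'\subseteq J}\delta_{J'}T_{J'}$. This function equals $\delta_J$ at the midpoint. Its slopes lie in $[\frac23\mu_J,\frac43\mu_J]$ on the left half and in $[-\frac43\mu_J,-\frac23\mu_J]$ on the right half. Together with concavity, this gives (i).

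In (ii), the slope of $Y-V_J$ is a supergradient of $\varphi-V_J$ at $\sigma$. Hence $Y-\varphi\le\frac83\mu_J|J|\le6\delta_J$ on $J$. Suppose that $\sigma$ lies to the right of the midpoint. Follow $\varphi-V_J$ from the midpoint to $\sigma$, and then $Y-V_J$ to the right endpoint. The slope is at most $-\frac23\mu_J$ throughout, so the final value is at most $\delta_J-\frac13\mu_J|J|=\delta_J/3$. The other case is symmetric.
\end{proof}

\paragraph{The upper image.}
Let $L\ge q$, and let $-1=t_0<\dots<t_{2L-1}=1$ be equally spaced nodes. With $a(t):=(1,t,\dots,t^{q-1})^\top$, identify $y\in\R^q$ with the polynomial $y(t):=a(t)^\top y$. Define
\begin{align*}
C&:=\{y:y(t_i)\ge0\text{ for all }i\},\qquad\quad u_j(\sigma):=(1-\sigma)a(t_{2j})+\sigma a(t_{2j+1}),\\
P^\nu&:=\{y:u_j(\sigma)^\top y\ge\varphi(\sigma)\text{ for all }0\le j<L\text{ and }0\le\sigma\le1\}.
\end{align*}
The cone $C$ is solid and pointed, and the vectors $a(t_i)$ span the extreme rays of $C^+$. The set $P^\nu\subseteq C$ has recession cone $C$.

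We check that $P^\nu$ is an upper image. A point $y\in C$ satisfies the constraints with index $j$ as soon as $y(t_{2j})\ge3$ or $y(t_{2j+1})\ge3$. Suppose that $y\in P^\nu$ has $y(t_i)\le3$ at fewer than $q$ nodes. Adding or subtracting a small polynomial that vanishes at those nodes keeps $y$ in $P^\nu$, so $y$ is not an extreme point. Hence every extreme point takes values in $[0,3]$ at $q$ or more nodes, and the extreme points form a bounded set. By \cite[Theorem~18.5]{Roc70}, $P^\nu=X+C$, where $X$ is the intersection of $P^\nu$ with a large cube. Assumption~\ref{ass:standing} holds with $\Gamma(x)=x$.

If $\nu>0$, then $\varphi$ is piecewise affine, and only the constraints at its breakpoints and at $0$ and $1$ are needed. The problem is then linear, and $P^\nu$ has at most $3L\nu^{-1/3}$ facets.

\paragraph{Product faces.}
For a set $S$ of $m$ indices $j$, let $\Phi$ be the convex hull of the $2m$ linearly independent vectors $u_j(0),u_j(1)$ with $j\in S$. Every $w\in\Phi$ has the form
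\begin{equation}\label{eq:form}
w=\sum_{j\in S}\lambda_ju_j(\sigma_j),\qquad\lambda_j\ge0,\quad\sum_{j\in S}\lambda_j=1,
\end{equation}
which is unique once the terms with $\lambda_j=0$ are ignored. A cut \emph{lies in $\Phi$} if its normal is a positive multiple of such a $w$. It is \emph{pure with index $j$} if $\lambda_j=1$. A tuple $(V_j)_{j\in S}$ of affine functions \emph{satisfies} the cut if $\sum\lambda_jV_j(\sigma_j)\ge\sum\lambda_j\varphi(\sigma_j)$.

\begin{lemma}[Lifting]\label{lem:lift}
For $w$ as in \eqref{eq:form}, $h(w)=\sum\lambda_j\varphi(\sigma_j)$. Let $(V_j)_{j\in S}$ be affine functions that are nonnegative at $0$ and $1$ and satisfy all cuts in $\Phi$ made before iteration $k$. Then
\[
\psi_k(w)\ge\sum\lambda_j\bigl(\varphi(\sigma_j)-V_j(\sigma_j)\bigr).
\]
\end{lemma}

\begin{proof}
By linear independence, every tuple $(V_j)$ is of the form $V_j(\sigma)=u_j(\sigma)^\top y$ for some $y$. The polynomial $\prod_{j\in S}(t-t_{2j})(t-t_{2j+1})$ has degree $2m\le q-1$. It vanishes at the nodes belonging to $S$ and is positive at all other nodes. Adding a large multiple of it to $y$ does not change the $V_j$. It makes $y$ satisfy all constraints with $j\notin S$, as well as any finite set of cuts outside $\Phi$.

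Taking for $V_j$ a supporting line of $\varphi$ at $\sigma_j$, we obtain $y\in P^\nu$ with $w^\top y=\sum\lambda_j\varphi(\sigma_j)$. This proves the formula for $h$, and shows in particular that $P_0=C$. Under the hypotheses of the second claim, the same construction gives $y\in P_k$.
\end{proof}

\subsection{Cuts in a Flat Face}

Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and the norm defined by $M_k^{-1}$. We call a run \emph{flat on $\Phi$} if the matrices $M_k$ are scaled so that
\begin{equation}\label{eq:flat}
0.99\le\|w\|_k\le1.01,\qquad\|w-w'\|_k\le0.02\qquad(w,w'\in\Phi,\ k\ge0).
\end{equation}
In this case
\begin{equation}\label{eq:cos}
0.97\le\frac{\langle w',w\rangle_k}{\|w\|_k}\le1.01\qquad(w,w'\in\Phi).
\end{equation}
Flatness determines the parameters $\sigma_j$ of the cuts exactly.

\begin{lemma}[Cuts occur at midpoints]\label{lem:midpoint}
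Let the run be flat on $\Phi$, and let cut $k$ lie in $\Phi$, with $w$ as in \eqref{eq:form}. For each $j$ with $\lambda_j>0$, the point $\sigma_j$ is the midpoint of a dyadic interval $J_j$, and
\[
0.97s_k\le\delta_{J_j}\le1.01s_k,\qquad\psi_k(w)\le\sum\lambda_j\delta_{J_j}.
\]
\end{lemma}

\begin{proof}
We argue by induction on $k$. The additional induction hypothesis is that, for each $j\in S$, the parameters of the earlier pure cuts with index $j$ divide $[0,1]$ into dyadic intervals. It is preserved if we show that $J_j$ is an interval of this partition.

Fix $j$ with $\lambda_j>0$, and put $V(\sigma):=u_j(\sigma)^\top v_k$ and $Y(\sigma):=u_j(\sigma)^\top y_k$. By Lemma~\ref{lem:dual} and \eqref{eq:cos}, $Y-V\ge0.97s_k$ on $[0,1]$. We have $Y\ge\varphi$. The identity $w^\top y_k=h(w)$ and Lemma~\ref{lem:lift} give $Y(\sigma_j)=\varphi(\sigma_j)$. At all partition points, including $0$ and $1$, we have $V\ge\varphi$ because $v_k\in P_k$. So $Y-\varphi\ge0.97s_k$ there, and $\sigma_j$ is interior to a partition interval $J$.

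Take $V_J$ in position $j$ and large constants in the other positions. This tuple satisfies all earlier cuts in $\Phi$. By Lemma~\ref{lem:lift}, $\psi_k(u_j(\sigma))\ge\delta_J$ when $\sigma$ is the midpoint of $J$. Lemma~\ref{lem:dual} now gives $\delta_J\le1.01s_k$. Hence $Y-\varphi>\delta_J/3$ at both endpoints of $J$, and $\sigma_j$ is the midpoint by Lemma~\ref{lem:phi}(ii).

Finally, $V\ge V_J$ on $J$, so
\[
0.97s_k\le u_j(\sigma_j)^\top z_k=\varphi(\sigma_j)-V(\sigma_j)\le\delta_J .
\]
Summing with the weights $\lambda_j$ bounds $\psi_k(w)=w^\top z_k$.
\end{proof}

The next proposition is the core of the lower bound. It produces $\Omega(\theta^{-m/3})$ points at distance slightly more than $\theta$ from $P^\nu$, such that a cut of depth at least $\theta$ removes only boundedly many of them.

\begin{proposition}[Forced cuts]\label{prop:forced}
Let $\mathcal M$ be a compact set of positive definite matrices. There are $\theta_0,c_*>0$, independent of $\nu$, with the following property. Consider a run on $P^\nu$ that is flat on $\Phi$ and has all its matrices in $\mathcal M$. Suppose that $k\ge0$ and $\theta>0$ satisfy $2\nu\le\theta\le\theta_0$ and
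\begin{enumerate}
\item[(a)] $\psi_k(w)\le\theta\|w\|_k$ for all $w\in\Phi$;
\item[(b)] $\psi_i(w_i)\ge\theta\|w_i\|_k$ for every cut $i<k$ that lies in $\Phi$.
\end{enumerate}
Then $k\ge c_*\theta^{-m/3}$.
\end{proposition}

\begin{proof}
\emph{Step 1 (the depths that produce a tie).} Put
\[
e_j:=u_j(0),\qquad\bar e:=\frac1m\sum_{j\in S}e_j,\qquad\zeta_j:=\frac{\langle e_j,\bar e\rangle_k}{\|\bar e\|_k}\in[0.97,1.01].
\]
For a probability vector $\lambda$, the Cauchy--Schwarz inequality gives $\sum\lambda_j\zeta_j\le\|\sum\lambda_je_j\|_k$. Since the $e_j$ are linearly independent, equality holds only if $\lambda$ is uniform. By compactness there is $\eta\in(0,0.01]$, depending only on $\mathcal M$ and $\Phi$, such that
\begin{equation}\label{eq:stable}
\Bigl\|\sum\lambda_je_j\Bigr\|_k\le\sum\lambda_j\zeta_j+4\eta\quad\Longrightarrow\quad\min_{j\in S}\lambda_j\ge\frac1{2m}.
\end{equation}
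We also note from \eqref{eq:flat} that $\|u_j(\sigma)-e_j\|_k\le0.02\,\sigma$.

\emph{Step 2 (test tuples).} Before truncation, every interval of level $\ell$ inside the block $[2^{-b-1},2^{-b}]$ has coefficient $8^{-\ell}3^{-b}$. Fix $b_-$ with $2^{-b_-}\le\eta$. As $\log3/\log8$ is irrational, there is $b_+$ such that the numbers $b\log3$, $b_-\le b\le b_+$, meet every interval of length $\eta/2$ modulo $\log8$. So, if $\theta_0$ is small, for each $j\in S$ there are $b_j\in[b_-,b_+]$ and $\ell_j\ge b_j+3$ with
\[
\theta(\zeta_j+\eta)\le\delta_j:=8^{-\ell_j}3^{-b_j}\le\theta(\zeta_j+2\eta).
\]
In particular $0.97\theta\le\delta_j\le1.03\theta$, and $\delta_j$ is not truncated. The block $B_j:=[2^{-b_j-1},2^{-b_j}]\subseteq[0,\eta]$ consists of $N_j\asymp\theta^{-1/3}$ intervals of level $\ell_j$. We take $\theta_0$ so small that $\sum_j4/N_j\le\eta/2$.

A \emph{test tuple} is a tuple $(V_{I_j})_{j\in S}$, where $I_j$ is one of the $N_j/2$ intervals of level $\ell_j$ in the middle half of $B_j$. Every test tuple violates some cut $i<k$ in $\Phi$. Otherwise, let $w$ be the average of the vectors $u_j(\sigma)$ at the midpoints of the $I_j$. Lemma~\ref{lem:lift} would give
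\[
\psi_k(w)\ge\frac1m\sum\delta_j\ge\theta\bigl(\|\bar e\|_k+\eta\bigr)>\theta\|w\|_k,
\]
contrary to (a).

\emph{Step 3 (such a cut has all its weights large).} Let cut $i<k$ be violated by the test tuple $(V_{I_j})$. Write it in the form \eqref{eq:form}, with intervals $J_j$ as in Lemma~\ref{lem:midpoint}. Put $\rho_j:=\dist(\sigma_j,I_j)/|I_j|$. By Lemma~\ref{lem:phi}(i), $\sum\lambda_j\delta_j(1-2\rho_j)>0$, and therefore
\begin{equation}\label{eq:near}
\sum\lambda_j\rho_j<1 .
\end{equation}
By the same lemma, $\sigma_j$ is interior to $I_j$ for at least one $j$ with $\lambda_j>0$. A dyadic interval whose midpoint is interior to another dyadic interval is contained in it. So $\delta_{J_j}\le\delta_j\le1.03\theta$ for this $j$. Lemma~\ref{lem:midpoint} then gives $\delta_{J_j}\le2\theta$ for all $j$ with $\lambda_j>0$.

If $\sigma_j$ is interior to $B_j$, then $J_j\subseteq B_j$. The ratio $\delta_{J_j}/\delta_j$ is then an integer power of $8$ that is smaller than $8$, so $\delta_{J_j}\le\delta_j$. If $\sigma_j$ is not interior to $B_j$, then $\rho_j\ge N_j/4$, and \eqref{eq:near} gives $\lambda_j\le4/N_j$. The indices of this second kind have total weight at most $\eta/2$. Consequently
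\[
\sum\lambda_j\delta_{J_j}\le\theta\Bigl(\sum\lambda_j\zeta_j+3\eta\Bigr),\qquad
\Bigl\|w-\sum\lambda_je_j\Bigr\|_k\le0.02\sum\lambda_j\sigma_j\le\eta .
\]
By (b) and Lemma~\ref{lem:midpoint}, $\theta\|w\|_k\le\psi_i(w)\le\sum\lambda_j\delta_{J_j}$. Thus the hypothesis of \eqref{eq:stable} holds, and all $\lambda_j$ are at least $1/(2m)$.

\emph{Step 4 (counting).} Now \eqref{eq:near} gives $\rho_j<2m$ for every $j$. Hence a single cut is violated by at most $(4m+2)^m$ test tuples. By Step~2, $k\ge(4m+2)^{-m}\prod_j(N_j/2)\ge c_*\theta^{-m/3}$.
\end{proof}

\subsection{Convergence Rates}

\begin{theorem}[Separation from fixed and slowly varying metrics]\label{thm:separation}
Let $q\ge5$, $m=\lfloor(q-1)/2\rfloor$ and $\Lambda\ge1$. There is $L=L(q,\Lambda)$ such that the following holds. Consider runs whose metric is either constant, with an arbitrary matrix $M\succ0$, or $\Lambda$-slow.
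\begin{enumerate}
\item On $P^0$, the random-metric algorithm satisfies $E_k=O(k^{-3})$ almost surely. Every constant or $\Lambda$-slow run satisfies
\[
E_k\ \ge\ c\,(k+1)^{-3/m}\qquad\text{for all }k\ge0 .
\]
\item Let $N\ge3L$ and $\nu=(3L/N)^3$. Then $P^\nu$ is the upper image of a linear problem and has at most $N$ facets. The random-metric algorithm terminates after an expected number of at most $3N/2$ cuts. Every constant or $\Lambda$-slow run makes at least $\lfloor cN^m\rfloor$ cuts.
\end{enumerate}
Here $c>0$ depends only on $q$, $\Lambda$ and, for a constant metric, on $M$.
\end{theorem}

\begin{proof}
\emph{Step 1 (a flat face).} We show that, for large $L$, one can choose $S$ and rescale the matrices so that they lie in a compact set, the run is flat on $\Phi$, and
\begin{equation}\label{eq:drift}
\|w\|_k\le\Bigl(\frac{k+1}{i+1}\Bigr)^{3/m}\|w\|_i\qquad(w\in\Phi,\ i\le k).
\end{equation}

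Let the metric be constant, so that \eqref{eq:drift} is trivial. Let $t^*$ maximize $\|a(t)\|_{M^{-1}}$ on $[-1,1]$, and scale $M$ so that the maximum is $1$. A polynomial $y$ with $\|y\|_M\le1$ is then bounded by $1$ on $[-1,1]$. By Markov's inequality for polynomials, its derivative is bounded by $(q-1)^2$. Taking the supremum over $y$ gives
\[
\|a(t)-a(t^*)\|_{M^{-1}}\le(q-1)^2|t-t^*|.
\]
Let $S$ consist of the $m$ pairs of nodes closest to $t^*$. Then \eqref{eq:flat} holds once $L$ exceeds a bound that depends on $q$ but not on $M$.

Let the metric be $\Lambda$-slow. Take $S=\{0,\dots,m-1\}$ and $a^*:=a(-1)$, so that $\|w-a^*\|=O(1/L)$ on $\Phi$. Put $G(M,w):=\log\|w\|_{M^{-1}}$. Rescale so that $\|a^*\|_k=1$. In terms of the original matrices,
\[
\log\|w\|_k=G(M_k,w)-G(M_k,a^*).
\]
Uniform conditioning gives \eqref{eq:flat} for large $L$. The function $G$ has bounded second derivatives on the compact convex set $\{\Lambda^{-1}I\preceq M\preceq\Lambda I\}\times\conv a([-1,1])$. Hence, with $A=A(q,\Lambda)$ and $L$ large,
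\[
\log\|w\|_{k+1}-\log\|w\|_k\le A\,\|M_{k+1}-M_k\|\,\|w-a^*\|\le\frac3{2m(k+1)}\le\frac3m\log\frac{k+2}{k+1}.
\]
Summation gives \eqref{eq:drift}.

\emph{Step 2 (the lower bounds).} Take $\theta_0$ and $c_*$ from Proposition~\ref{prop:forced}. Choose $\Theta\in(0,\theta_0]$ with $c_*\Theta^{-m/3}\ge1$, and put
\[
r_k:=\max_{w\in\Phi}\frac{\psi_k(w)}{\|w\|_k},\qquad\Theta_k:=\Theta\,(k+1)^{-3/m}.
\]
We claim that $r_k>\Theta_k$ whenever $\Theta_k\ge2\nu$. Let $k$ be the first index at which this fails. Then (a) holds with $\theta=\Theta_k$. If cut $i<k$ lies in $\Phi$, then Lemma~\ref{lem:dual} and \eqref{eq:drift} give
\[
\psi_i(w_i)=r_i\|w_i\|_i>\Theta_i\|w_i\|_i\ge\Theta_k\|w_i\|_k .
\]
So (b) holds as well. Proposition~\ref{prop:forced} yields $k\ge c_*\Theta_k^{-m/3}\ge k+1$, which is absurd. This proves the claim.

We have $r_k\le s_k\le\lambda_{\max}(M_k)^{1/2}E_k$. For $\nu=0$, the claim is therefore the lower bound in (i). For $\nu=(3L/N)^3$, it shows that iteration $k$ makes a cut whenever $k+1\le(\Theta/2)^{m/3}(N/(3L))^m$. This is the lower bound in (ii).

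\emph{Step 3 (the upper bounds).} The upper bound in (ii) is Corollary~\ref{cor:reduction}(ii). For (i), Lemmas~\ref{lem:extreme}(ii) and~\ref{lem:lift} show that every extreme normal is of the form $u_j(\sigma)/\bar c^\top u_j(\sigma)$. The denominator is at least $2\|u_j(\sigma)\|\ge2$. Given a small $\varepsilon$, let $\ell$ be the least integer with $3\cdot8^{-\ell}<\chi\varepsilon$, where $\chi$ corresponds to $\bar\kappa$.

Suppose that two cuts $i<k$ counted by $\Next(\varepsilon)$ have the same index $j$, and that their parameters are interior to the same interval of level $\ell$. Then $\|w_i-w_k\|\le\chi$ for small $\varepsilon$. Lemma~\ref{lem:phi}(ii), applied to $Y(\sigma)=u_j(\sigma)^\top y_k$, gives
\[
w_i^\top y_k-h(w_i)\le3\cdot8^{-\ell}<\chi\varepsilon .
\]
This contradicts Lemma~\ref{lem:separation}(i). Each endpoint occurs at most once for each $j$, so $\Next(\varepsilon)\le L(2^{\ell+1}+1)=O(\varepsilon^{-1/3})$. Corollary~\ref{cor:reduction}(i) gives $E_k=O(k^{-3})$.
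\end{proof}

\subsection{A Semialgebraic Example}\label{sec:discs}

The set $P^0$ is not semialgebraic. The following example shows that Theorem~\ref{thm:optimal} fails for the Euclidean norm, even with the componentwise order.

\begin{proposition}[Two discs]\label{prop:discs}
Let $C=\R^4_+$, let $X$ be the product of two unit discs centered at the origin, and let $\Gamma(x)=x$. The random-metric algorithm has $E_k\asymp k^{-2}$ almost surely. Every run with $M_k=I$ has $E_k=\Omega(k^{-\alpha})$ for every $\alpha>1$.
\end{proposition}

\begin{proof}
Here $d=1$, so the first claim follows from Theorem~\ref{thm:optimal}. Let $M_k=I$. Write unit normals as $(\lambda_1u(\sigma_1),\lambda_2u(\sigma_2))$, where $u(\sigma)=(\cos\sigma,\sin\sigma)$ and $0\le\sigma\le\pi/2$. The projection of $P_k$ onto the first factor is the polygon defined by the inequalities with $\lambda_2=0$. Their angles partition $[0,\pi/2]$. On a partition interval $J$ with midpoint $\mu$,
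\[
\psi_k(u(\sigma),0)=\frac{\cos(\sigma-\mu)}{\cos(|J|/2)}-1 .
\]
So cuts with $\lambda_2=0$ bisect the intervals. The maximum of this function on an interval of level $\ell$ is $\delta_\ell:=\sec(2^{-\ell-2}\pi)-1\asymp4^{-\ell}$.

Fix an integer $R\ge3$ and put $\eta:=4^{-R-7}$. Suppose that cut $k$ has $\lambda_2\le\eta$, and let $J$ be a partition interval containing $\sigma_1$. Since $h$ is additive over the factors, $E_k\le\lambda_1\psi_k(u(\sigma_1),0)+\lambda_2E_k$. Hence $\psi_k(u(\sigma_1),0)\ge(1-\eta)E_k$, whereas $\psi_k(u(\mu),0)\le E_k$. The displayed formula then gives
\begin{equation}\label{eq:disc}
|\sigma_1-\mu|\le\sqrt\eta\,|J|,\qquad\psi_k(u(\mu),0)\ge(1-\eta)E_k .
\end{equation}

Let $\ell$ be large. Call an interval of level $\ell$ admissible if its binary address has no $R$ equal consecutive digits. There are $\Omega(\varrho_R^\ell)$ admissible intervals, where $\varrho_R\to2$ as $R\to\infty$. For admissible $I_1,I_2$ with midpoints $\mu_1,\mu_2$, the point $-(1+0.9\delta_\ell)(u(\mu_1),u(\mu_2))$ lies in $P_0$, at distance more than $1.2\delta_\ell$ from $P$. The first cut that removes it has $E_k>1.2\delta_\ell$ and
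\begin{equation}\label{eq:violation}
\sum_{j=1,2}\lambda_j\bigl((1+0.9\delta_\ell)\cos(\sigma_j-\mu_j)-1\bigr)>0 .
\end{equation}

Suppose that this cut has $\lambda_2\le\eta$. Then \eqref{eq:violation} gives $|\sigma_1-\mu_1|\le0.48|I_1|$, and the second inequality in \eqref{eq:disc} shows that $J$ strictly contains $I_1$. If their levels differ by more than $R$, admissibility gives $|\sigma_1-\mu|\ge2^{-R-1}|J|$. Otherwise $|\sigma_1-\mu|\ge0.02|I_1|\ge2^{-R-6}|J|$. Both cases contradict \eqref{eq:disc}. So $\lambda_2>\eta$, and by symmetry $\lambda_1>\eta$.

Now \eqref{eq:violation} forces $|\sigma_j-\mu_j|=O(|I_j|/\sqrt\eta)$ for both $j$. Each cut is thus the first to remove only $O(1/\eta)$ of these points. Hence $E_k>1.2\delta_\ell$ during the first $\Omega(\varrho_R^{2\ell})$ iterations. This gives $E_k=\Omega(k^{-\alpha})$ with $\alpha=\log2/\log\varrho_R$, and $R$ is arbitrary.
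\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the worst case, a uniformly conditioned metric influences only the constant in the convergence rate. On a given problem it can change the exponent. Redrawing the metric in each iteration makes most cuts extreme, and this is enough to match best polyhedral approximation on every semialgebraic problem. Holding the metric fixed, or updating it by a running average, can raise the number of cuts to a power that grows linearly with the number of objectives. The gain comes from moving the metric, and it requires no learning of the geometry.

\subsection{Open Questions}

Our bounds count cuts. A new metric changes the distances of all vertices, so a direct implementation solves a scalarization at every vertex in every iteration. It would be useful to know how much of this work can be saved without losing Theorem~\ref{thm:extreme}.

The proofs use that all cut-normals lie in the pointed cone $C^+$. This fails for the compact slice of \cite{AUU24,Als26a}, and we do not know whether a uniformly conditioned random metric is optimal in that formulation.

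Finally, the examples that defeat all fixed metrics simultaneously have an ordering cone with more than $q$ facets. We do not know whether the same separation occurs for $C=\R^q_+$, or whether the gap between the exponents in Theorem~\ref{thm:separation}(i) occurs on a single semialgebraic problem.

\end{document}
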